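# Kernel Regression for Changing Dependencies with Noise-Free or Heavy-Tailed Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an online learner competes with kernel predictors that drift slowly. The algorithm KAARCh of Busuttil and Kalnishkan has a guarantee for this problem that needs bounded outcomes and gains nothing when they are free of noise. We determine how far it can be improved in both respects. Our results cover every bounded kernel of rank at least two; the horizon, the drift and a moment bound are known, and the lower bounds contain one constant that depends on the kernel. On noise-free data we find the minimax loss up to a constant factor. A controlled version of KAARCh attains it, while KAARCh itself can miss it by a power of the horizon. On arbitrary data, a bounded empirical fourth moment gives the same regret as bounded outcomes, up to a constant factor. For moments between two and four we find the minimax regret up to a logarithmic factor, and show that for polynomial and Gaussian kernels four cannot be reduced.

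## 1 Introduction

Suppose that outcomes $y_t$ are predicted online from signals $x_t$, and that the rule linking the two drifts. Busuttil and Kalnishkan [1] proposed KAARCh for this problem. They showed that if the outcomes are bounded and the rule moves by $O(T^{-0.5-\varepsilon})$ on each of $T$ trials, then its regret is $O(T^{\max(0.5,1-\varepsilon)})$.

Their experiments raise two questions that this bound leaves open. Their artificial data contain no noise, so we may ask how small the loss can be on noise-free data. Their real data come from finance, where tails are often heavy, so we may ask how many moments of the outcomes are needed.

In Sect. 3 we answer both questions in the worst case, using one sequence of widths attached to the kernel. For bounded kernels of rank at least two, the widths give the minimax noise-free loss up to a constant factor. They also give the minimax regret under a bound on the empirical $p$th moment, up to a constant factor if $p\ge4$ and a logarithmic factor if $2\le p<4$.

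Sect. 4 contains examples. When the widths decay polynomially, we compute the number of moments needed to keep the regret exponent of bounded outcomes. It can be any number between two and four, and it is four for polynomial and Gaussian kernels on bounded sets. We then construct noise-free datasets on which every tuning of KAARCh is polynomially suboptimal. Finally, we show that the slower rates occur for GARCH outcomes when the signals may depend on the past.

## 2 Background

On trial $t=1,\dots,T$, where $T\ge2$, Statistician $S$ sees $x_t\in X$, predicts $\gamma_t$, and then sees $y_t\in\mathbb R$. Its loss is $L_T(S)=\sum_t(y_t-\gamma_t)^2$. We fix a kernel $k$ on $X$, scaled so that $\sup_xk(x,x)=1$. Its reproducing kernel Hilbert space (RKHS) is $F$, and $\phi(x)=k(x,\cdot)$.

### 2.1 Changing Experts

An expert $D=(D_1,\dots,D_T)\in F^T$ predicts $f_t(x_t)$, where $f_t=D_1+\dots+D_t$. We write $L_T(D)$ for its loss and put
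$$|D|^2=\|D_1\|^2+T\sum_{t=2}^T\|D_t\|^2 .$$
For $B>0$, let $\mathcal U(B)$ consist of the experts with $\|D_t\|\le B/T$ for all $t$. Our results hold for any pool $\mathcal D$ such that
$$\mathcal U(B)\subseteq\mathcal D\subseteq\{D:|D|^2\le2B^2\}.$$
The pool of [1, Corollary 1] is given by $\|D_1\|\le d$ and $\|D_t\|\le d/T^{0.5+\varepsilon}$ for $t\ge2$. When $\varepsilon\le0.5$ it is of this kind, with $B=dT^{0.5-\varepsilon}$.

Let $2\le p\le\infty$ and $Y>0$. A dataset is *admissible* if
$$\Big(\frac1T\sum_{t=1}^T|y_t|^p\Big)^{1/p}\le Y .$$
For $p=\infty$ this is the assumption $|y_t|\le Y$ of [1]. The minimax regret is
$$R_p=\inf_S\,\sup\,\big(L_T(S)-L_T(D)\big),$$
where the supremum is over admissible datasets and $D\in\mathcal D$. Adding the restriction $L_T(D)=0$ defines the minimax noise-free loss $R_p^0$. Statistician knows $k$, $T$, $B$, $Y$ and $p$.

### 2.2 KAARCh and Its Controlled Form

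KAARCh [1, 2] has parameters $a_1,\dots,a_T>0$. Put $v_t=\sum_{i\le t}1/a_i$. The algorithm is the kernel form of the Vovk–Azoury–Warmuth forecaster [3, 4], run with the matrix $(v_{\min(i,j)}k(x_i,x_j))_{i,j}$ and ridge parameter 1.

It can be described through an auxiliary Gaussian model. On the span of the $\phi(x_t)$, let the $D_t$ be independent $N(0,I/a_t)$ vectors, and let $y_t$ be $f_t(x_t)$ plus independent standard normal noise. Let $m_t$ and $s_t$ be the mean and variance of $f_t(x_t)$ given $y_1,\dots,y_{t-1}$. Gaussian conditioning gives the Kalman recursion
$$P_1=\frac I{a_1},\quad u_t=P_t\phi(x_t),\quad s_t=\langle\phi(x_t),u_t\rangle,\quad P_{t+1}=P_t-\frac{u_t\otimes u_t}{1+s_t}+\frac I{a_{t+1}}.$$
We extend $P_t$ to $F$ by letting it act as $v_tI$ on the orthogonal complement of the span. Conditional covariances are positive semidefinite, so
$$0\preceq P_t\preceq v_TI,\qquad\sum_{t=1}^T\frac{u_t\otimes u_t}{1+s_t}\preceq v_TI.\tag{1}$$

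Ridge Regression predicts $m_t$ and KAARCh predicts $m_t/(1+s_t)$. The control parameter $b$ of CKAAR [5] gives the prediction $m_t/(1+bs_t)$. We define **CKAARCh** by taking $b=0$ when $s_t\le1$ and $b=1$ otherwise.

Except in Sect. 4.2, we take $a_1=a$ and $a_t=aT$ for $t\ge2$, so that $v_T\le2/a$. Put $h_t=s_t/(1+s_t)$. The identity of Zhdanov and Kalnishkan [6] states that, on every dataset,
$$\sum_t(1-h_t)(y_t-m_t)^2=\min_D\big(L_T(D)+a|D|^2\big).$$
KAARCh's error on trial $t$ is $(1-h_t)(y_t-m_t)+h_ty_t$. Convexity of the square therefore gives, for every $D$, the known bound (cf. [3, 4])
$$L_T(\mathrm{KAARCh})\le L_T(D)+a|D|^2+\sum_th_ty_t^2.\tag{2}$$
On trials with $s_t\le1$ we have $1\le2(1-h_t)$, and so the same argument gives
$$L_T(\mathrm{CKAARCh})\le2L_T(D)+2a|D|^2+\sum_{t:\,h_t>1/2}y_t^2.\tag{3}$$

### 2.3 Known Bounds

For bounded outcomes in fixed dimension, Moroshko and Crammer [7] obtain regret $O(T^{2/3}V^{1/3}+\ln T)$, where $V=\sum_{t\ge2}\|D_t\|^2$; see also [8]. Kernels in time are studied in [9], and upper bounds for drift in an RKHS are given in [10]. Baby, Hasson and Wang [11] show that the log-determinant term of kernel regression is nearly optimal for penalised regret. For exp-concave losses with bounded gradients on bounded domains, Li et al. [12] find the optimal dependence on the dimension up to logarithms.

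Two works are closest to our questions. Herbster and Warmuth [13] give dimension-free tracking bounds that improve when the expert's loss is small. On noise-free data these are of the order $B^2$, whatever the kernel. Jacobsen and Cutkosky [14] give finite-dimensional bounds in terms of $\sum_t y_t^2$ or the expert's loss, and a lower bound that uses noise-free data. They measure drift by differences of losses, which themselves grow with the outcomes, and their bounds also contain $\max_ty_t^2$.

Moment conditions have been studied for noisy gradients of convex losses [15] and for batch least squares [16]. We know of no earlier determination of $R_p^0$ for general kernels, or of $R_p$ for finite $p$.

## 3 Methods and Bounds

### 3.1 Widths of a Kernel

For real $n>0$ define
$$w_n^2=\inf_{A\succeq0,\ \operatorname{tr}A\le n}\ \sup_x\,\langle\phi(x),(I+A)^{-1}\phi(x)\rangle .$$
This resembles a Kolmogorov width, with the trace in place of the rank. By Cauchy–Schwarz, the supremum is at most $w^2$ if and only if
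$$f(x)^2\le w^2\big(\|f\|^2+\langle f,Af\rangle\big)\quad\text{for all }f\in F,\ x\in X.\tag{4}$$
We have $A\preceq nI$, and $I+\lambda A\succeq\lambda(I+A)$ for $0<\lambda\le1$. Hence
$$\frac1{n+1}\le w_n^2\le1,\qquad w_n\text{ is nonincreasing},\qquad nw_n^2\text{ is nondecreasing}.\tag{5}$$

The lower bounds involve one more number. Fix any $x_0\in X$ and put
$$\tau=\sup\{|f(x)|:\ x\in X,\ \|f\|\le1,\ f(x_0)=0\}.$$
Then $\tau>0$ whenever $\dim F\ge2$. If $k(x_0,x_0)=0$, as for the linear kernel at the origin, then $\tau=1$.

### 3.2 Main Results

For positive integers $n$ and $r$, put
$$U_{n,r}=nY^2\Big(\frac T{nr}\Big)^{2/p},\qquad W_{n,r}=rB^2w_n^2,$$
$$\Phi_p^0=\max_{n\le T}\,\min\big(U_{n,1},W_{n,1}\big),\qquad\Phi_p=\max_{nr\le T}\,\min\Big(U_{n,r},\sqrt{U_{n,r}W_{n,r}}\Big).$$
Below, $c>0$ is an absolute constant; $c=10^{-8}$ will do. The first result concerns noise-free data.

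**Theorem 1.** *For every $p\in[2,\infty]$,*
$$c\tau^2\,\Phi_p^0\le R_p^0\le68\,\Phi_p^0 .$$
*With $a=16\Phi_p^0/B^2$, CKAARCh suffers loss at most $2L_T(D)+68\Phi_p^0$ for every admissible dataset and every $D\in\mathcal D$.*

The second result removes the bound on the outcomes from the guarantee for KAARCh.

**Theorem 2.** *For every dataset, every expert $D$, and all real $a,n>0$,*
$$L_T(\mathrm{KAARCh})\le L_T(D)+a|D|^2+\frac{2w_n^2}a\sum_ty_t^2+\sqrt{\frac{2nw_n^2}a\sum_ty_t^4}\,.\tag{6}$$
*For every $p\ge4$ we have $c\tau\,\Phi_\infty\le R_\infty\le R_p\le13\,\Phi_\infty$, and KAARCh with a suitable $a$ achieves the upper bound.*

The third result also covers fewer than four moments.

**Theorem 3.** *For every $p\in[2,\infty]$,*
$$c\tau\,\Phi_p\le R_p\le(18+4\log_2T)\,\Phi_p .$$
*KAARCh with $a=8\Phi_p/B^2$ achieves the upper bound.*

The lower bounds also hold for the expected loss of randomised strategies. Some dependence on $\tau$ is needed in Theorem 1. For the constant kernel, where $\tau=0$, repeating the previous outcome loses at most $B^2/T$ on noise-free data from $\mathcal U(B)$.

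### 3.3 Upper Bounds

The analysis behind [1] controls $\sum_th_t$ by a log-determinant. We need to know how often $h_t$ is large, and we use a weighted trace instead. Traces of the Kalman recursion are a familiar tool (see [17, 7]); here the weight comes from (4).

**Lemma 1.** *For every real $n>0$, with $\eta=2w_n^2/a$,*
$$\sum_th_t(s_t-\eta)_+\le n\eta.\tag{7}$$
*If $M\ge1$ trials satisfy $h_t>1/r$, then the integer $n=\max(1,\lfloor M/r\rfloor)$ satisfies $M\le2nr$ and $8rw_n^2>a$.*

*Proof.* Take $w>w_n$ and an operator $A$ of trace at most $n$ that satisfies (4). By (1), $\|u_t\|^2\le2s_t/a$. Applying (4) to $f=u_t$ and $x=x_t$, and using $A\succeq0$, we get
$$s_t(s_t-2w^2/a)_+\le w^2\langle u_t,Au_t\rangle .$$
Divide by $1+s_t$ and sum over $t$. By (1), the right-hand sides add up to at most $w^2v_T\operatorname{tr}A\le2nw^2/a$. Letting $w\downarrow w_n$ proves (7).

Now apply (7) with $M/r$ in place of $n$. If $\eta\le1/(2r)$, its left-hand side exceeds $M/(2r^2)$ while its right-hand side does not. Hence $4rw_{M/r}^2>a$. By (5), the stated integer $n$ has $w_n^2\ge w_{M/r}^2/2$. Finally, $M/r<n+1\le2n$. ∎

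We will also use Hölder's inequality in the following form. If the dataset is admissible and $E$ is a set of at most $nr$ trials, then
$$\sum_{t\in E}y_t^2\le rU_{n,r}.\tag{8}$$

*Upper bound of Theorem 1.* In (3) we have $2a|D|^2\le64\Phi_p^0$. If the last sum in (3) has $M\ge1$ terms, Lemma 1 with $r=2$ gives an integer $n\le T$ with $M\le4n$ and $W_{n,1}>aB^2/16=\Phi_p^0$. The definition of $\Phi_p^0$ then forces $U_{n,1}\le\Phi_p^0$. By (8), the sum is at most $4\Phi_p^0$. ∎

*Upper bound of Theorem 2.* Since $h_t\le s_t$, (7) gives
$$\sum_t(h_t-\eta)_+^2\le n\eta.\tag{9}$$
Substituting $h_t\le\eta+(h_t-\eta)_+$ into (2) and applying Cauchy–Schwarz proves (6).

The inequalities $R_\infty\le R_p\le R_4$ follow from the monotonicity of power means. To bound $R_4$, put
$$\Gamma=\max_{1\le j\le T}\min\big(jY^2,\,YB\sqrt T\,w_j\big),\qquad a=\Gamma/B^2 .$$
Taking $r=\lfloor T/j\rfloor$ in the definition of $\Phi_\infty$ shows that $\Gamma\le\sqrt2\,\Phi_\infty$.

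If $\Gamma\ge TY^2$, then (2) bounds the regret by $3\Gamma$. Otherwise $j=\lfloor\Gamma/Y^2\rfloor+1$ is at most $T$ and has $jY^2>\Gamma$, so $YB\sqrt Tw_j\le\Gamma$. Let $n=2\Gamma/Y^2$. Either $n\ge j$ or $j=1$, and in both cases $w_n^2\le2w_j^2$ by (5). The three extra terms in (6) are now at most $2\Gamma$, $4\Gamma$ and $\sqrt8\,\Gamma$. Their sum is less than $13\Phi_\infty$. ∎

*Upper bound of Theorem 3.* In (2) we have $a|D|^2\le16\Phi_p$. For each $r=2,4,8,\dots$ not exceeding $T$, consider the $M$ trials with $1/r<h_t\le2/r$. If $M\ge1$, the integer $n$ of Lemma 1 has $nr\le\max(M,r)\le T$ and $W_{n,r}>\Phi_p$. This forces $U_{n,r}\le\Phi_p$. Since $M\le2nr$, (8) shows that these trials contribute at most $(2/r)\cdot2rU_{n,r}\le4\Phi_p$ to (2).

The remaining trials have $h_t\le\min(2/T,2/a)$. They contribute at most
$$\min\big(2Y^2,\ TY^2B^2/(4\Phi_p)\big).$$
The pair $(n,r)=(1,T)$ shows that $\Phi_p\ge\min(Y^2,YB\sqrt{T/2})$, so this contribution is at most $2\Phi_p$. ∎

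### 3.4 Lower Bounds

We first show that the widths obstruct approximation in time and space together. Let $\mathcal H=L^2([0,1];F)$ and
$$\Psi=\{\psi_{t,x}=\mathbf 1_{[0,t]}\,\phi(x):\ t\in[0,1],\ x\in X\}.$$
The next two lemmas hold for any nonzero bounded kernel, without the scaling of Sect. 2.

**Lemma 2.** *If $E\subset\mathcal H$ is a subspace of dimension at most $n$, then $\sup_{\psi\in\Psi}\operatorname{dist}(\psi,E)\ge w_n/\pi$.*

*Proof.* The functions $e_i(t)=\sqrt2\cos((i-\frac12)\pi t)$, $i\ge1$, form an orthonormal basis of $L^2[0,1]$. Their integrals $t\mapsto\int_0^te_i$ are orthogonal, with squared norms $\nu_i=\pi^{-2}(i-\frac12)^{-2}$.

Let $\Pi$ be the orthogonal projection onto $E$. Define $V_i:F\to\mathcal H$ by $V_if=e_if$, and put $A_i=V_i^*\Pi V_i$. Then $0\preceq A_i\preceq I$ and $\sum_i\operatorname{tr}A_i\le n$. Expanding $\mathbf 1_{[0,t]}$ in the basis gives
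$$\int_0^1\operatorname{dist}(\psi_{t,x},E)^2\,dt=\langle\phi(x),G\phi(x)\rangle,\qquad G=\sum_i\nu_i(I-A_i).$$

The operator $G$ is a multiple of $I$ minus a compact self-adjoint operator, so it has an orthonormal eigenbasis $(g_j)$. Put $\theta_{ij}=\langle g_j,A_ig_j\rangle\in[0,1]$ and $\theta_j=\sum_i\theta_{ij}$. Since the $\nu_i$ decrease, the eigenvalue at $g_j$ is
$$\sum_i\nu_i(1-\theta_{ij})\ge\int_{\theta_j}^\infty\nu_{\lceil z\rceil}\,dz\ge\int_{\theta_j}^\infty\frac{dz}{\pi^2(z+1)^2}=\frac1{\pi^2(1+\theta_j)} .$$
Define $A$ by $Ag_j=\theta_jg_j$. Then $\operatorname{tr}A\le n$ and $G\succeq\pi^{-2}(I+A)^{-1}$. Taking the supremum over $x$ completes the proof. ∎

Next we find signals on which a moving rule can produce every pattern of signs. The allowed step lengths must not depend on the pattern, since otherwise the timing of the signals could reveal it. The proof combines Auerbach's maximal volume argument with the Sauer–Shelah lemma [18], used in the manner of Elton [19].

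**Lemma 3.** *For every integer $n\ge1$ there are $z_1,\dots,z_n\in X$ and positive $\ell_1,\dots,\ell_n$, with $\sum_j\ell_j\le1200\sqrt n/w_n$, such that the following holds. For every $\xi\in\{-1,1\}^n$ there are $g_0=0,g_1,\dots,g_n\in F$ with*
$$g_j(z_j)=\xi_j,\qquad\|g_j-g_{j-1}\|\le\ell_j\qquad(j=1,\dots,n).$$

*Proof.* Let $M=11n$. The supremum of the volumes of parallelepipeds spanned by $M$ elements of $\Psi$ is finite, and it is positive by Lemma 2. Choose $\psi_j=\psi_{t_j,z_j}$, with $t_1\le\dots\le t_M$, attaining at least half of it.

Replacing one element can at most double the volume. By Lemma 2, each $\psi_j$ is therefore at distance at least $w_M/(2\pi)$ from the span of the others. The biorthogonal vectors $\psi_j^*$ in the span of $\psi_1,\dots,\psi_M$ thus have norms at most $2\pi/w_M$.

For $\xi\in\{-1,1\}^M$ put $\chi_\xi=\sum_j\xi_j\psi_j^*$. The average of $\|\chi_\xi\|^2$ over $\xi$ is at most $4\pi^2M/w_M^2$. Hence at least $2^{M-1}$ patterns satisfy
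$$\|\chi_\xi\|\le\Lambda:=2\pi\sqrt{2M}/w_M .$$
For such a pattern let $g_0=0$ and $g_j=\int_0^{t_j}\chi_\xi(t)\,dt$. Then $g_j(z_j)=\langle\chi_\xi,\psi_j\rangle=\xi_j$ and $\sum_j\|g_j-g_{j-1}\|\le\Lambda$.

The integers $q_j=\lfloor n\|g_j-g_{j-1}\|/\Lambda\rfloor$ have sum at most $n$. There are at most $\binom{M+n}n\le(12e)^n$ such vectors $q$. One of them is therefore shared by at least
$$\frac{2^{11n-1}}{(12e)^n}>(11e)^n\ge\sum_{i<n}\binom Mi$$
patterns. By the Sauer–Shelah lemma, a family of more than $\sum_{i<n}\binom Mi$ patterns realises all signs on some $n$ coordinates $j_1<\dots<j_n$.

Keep only these coordinates. With $j_0=0$, put $\ell_i=\sum_{j_{i-1}<j\le j_i}(q_j+1)\Lambda/n$. The required inequalities follow from the triangle inequality, and $\sum_i\ell_i\le12\Lambda$. Since $w_M\ge w_n/\sqrt{11}$, we have $12\Lambda\le1200\sqrt n/w_n$. ∎

*Lower bounds of Theorems 1–3.* Let $F_0=\{f\in F:f(x_0)=0\}$, and let $\tilde w_n$ be the widths of its kernel. We may assume $\tau>0$. As in (5), $\tilde w_n^2\ge\tau^2/(n+1)$. The orthogonal complement of $F_0$ has dimension at most one. Extending an operator on $F_0$ by the eigenvalue $n$ on this complement gives
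$$w_n^2\le2w_{2n}^2\le2\Big(\tilde w_n^2+\frac1{n+1}\Big)\le\frac{4\tilde w_n^2}{\tau^2}.$$
Apply Lemma 3 in $F_0$. The resulting lengths have sum $\ell\le2400\sqrt n/(\tau w_n)$.

Suppose first that $nr\le T/2$. The dataset has $n$ stages. With $T_j=\lceil\ell_jT/(2\ell)\rceil$, stage $j$ consists of $T_j-1$ *idle* examples $(x_0,0)$ followed by $r$ *active* trials with signal $z_j$. This uses at most $T/2+nr\le T$ trials, and we make the rest idle.

Given $\xi$ and $\lambda$, let the expert move linearly from $\lambda g_{j-1}$ to $\lambda g_j$ during the first $T_j$ trials of stage $j$, and otherwise stay still. Its steps have length at most $2\lambda\ell/T$. It belongs to $\mathcal U(B)$ whenever
$$0\le\lambda\le\lambda_0:=\frac{\tau Bw_n}{4800\sqrt n}.$$
It predicts $0$ on idle trials and $\lambda\xi_j$ on the active trials of stage $j$. Put $H=Y(T/(nr))^{1/p}$. Any active outcomes in $[-H,H]$ give an admissible dataset.

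For Theorem 1, take $r=1$ and $\lambda=\min(\lambda_0,H)$. Draw $\xi$ uniformly and let the active outcome of stage $j$ be $\lambda\xi_j$. The expert suffers no loss, while any strategy has expected loss at least
$$n\lambda^2=\min\big(nH^2,\ \tau^2B^2w_n^2/4800^2\big).\tag{10}$$

For Theorems 2 and 3, let the active outcomes be independent and uniform on $\{-H,H\}$. Any strategy has expected loss at least $nrH^2$. Let $Z_j$ be the sum of the outcomes in stage $j$, and let $\xi_j$ be its sign, with ties broken arbitrarily. Since $\mathbb EZ_j^2=rH^2$ and $\mathbb EZ_j^4\le3r^2H^4$, Hölder's inequality gives $\mathbb E|Z_j|\ge H\sqrt r/2$. With $\lambda=\min(\lambda_0,H/(2\sqrt r))$, the expected regret is at least
$$n\big(\lambda H\sqrt r-r\lambda^2\big)\ge\min\big(nH^2/4,\ \tau HBw_n\sqrt{nr}/9600\big).\tag{11}$$

If $T/2<nr\le T$, one of $n$ and $r$ is at least 2. Replace it by the integer part of its half and keep $H$ unchanged. The construction then applies, and the right-hand sides of (10) and (11) decrease by a factor of at most 3.

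Finally, $nH^2=U_{n,r}$ and $HBw_n\sqrt{nr}=\sqrt{U_{n,r}W_{n,r}}$. Maximising over $n$ and $r$ proves all three lower bounds. ∎

## 4 Examples

### 4.1 Standard Kernels

We write $\asymp$ for equality up to constant factors. A kernel has *order* $\alpha$ if $w_n\asymp n^{1/2-\alpha}$ for $n\ge1$. By (5), $1/2\le\alpha\le1$. The linear kernel on the unit ball of $\ell_2$ has $w_n=1$ and order $1/2$.

Suppose that $k(x,z)=\sum_j\varphi_j(x)\varphi_j(z)$ and $N=\sum_j\|\varphi_j\|_\infty<\infty$. Take the diagonal operator with entries $n\|\varphi_j\|_\infty/N$ and compress it to the closed span of the features, which preserves (4). This gives $w_n^2\le N^2/n$, so the order is 1. By their Taylor expansions, polynomial and Gaussian kernels on bounded subsets of a Euclidean space are of this type.

The periodic spline kernel proportional to $\sum_{j\ge1}j^{-2\mu}\cos2\pi j(x-z)$ is also of this type when $\mu>1$. When $1/2<\mu<1$ it has order $\mu$. For the upper estimate, use diagonal entries $(n/j)^\mu$ at the frequencies $j\le n$; the trace is $O(n)$. For the lower estimate, average over $x$ and use $((I+A)^{-1})_{ii}\ge1/(1+A_{ii})$, noting that at most $n$ diagonal entries exceed 1.

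**Corollary 1.** *Let $k$ have order $\alpha$ and $\tau>0$. Let $Y=1$ and $B\asymp T^\beta$, where $0\le\beta<\alpha$. Then $R_p^0\asymp T^{e_0}$, where*
$$e_0=\begin{cases}2\beta,&\beta\le1/p,\\[2pt] 1-\dfrac{(\alpha-\beta)(1-2/p)}{\alpha-1/p},&\beta>1/p.\end{cases}$$
*Also $R_p\asymp T^{e_1}$, apart from a factor $O(\ln T)$ in the upper bound when $p<4$, where*
$$e_1=\begin{cases}(1+2\beta)/(1+2\alpha),&p\ge4\alpha,\\ (2+4\beta)/(2+p),&p<4\alpha,\ \beta\le1/p,\\ e_0,&p<4\alpha,\ \beta>1/p.\end{cases}$$
*In particular, the regret exponent equals that for bounded outcomes if and only if $p\ge4\alpha$.*

*Proof.* Write $n=T^\nu$ and $r=T^\rho$, where $\nu,\rho\ge0$ and $\nu+\rho\le1$. Rounding affects only constants. The exponents of $U_{n,r}$ and $W_{n,r}$ are
$$e_U=2/p+(1-2/p)\nu-2\rho/p,\qquad e_W=2\beta-(2\alpha-1)\nu+\rho .$$
On the line $\rho=0$, $e_U$ is nondecreasing in $\nu$ and $e_W$ is nonincreasing. Their minimum is largest at $\nu=0$ if $\beta\le1/p$, and otherwise at their crossing $\nu_*=(\beta-1/p)/(\alpha-1/p)$. This gives $e_0$.

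For $e_1$ we must maximise $\min(e_U,(e_U+e_W)/2)$. This is at most any weighted average of $e_U$ and $e_W$ whose first weight is at least its second. In the three cases take weights proportional to
$$(2\alpha,\,1),\qquad(p,\,2),\qquad(2\alpha-1,\,1-2/p).$$
The last pair qualifies because $1-1/p\le1-1/(4\alpha)\le\alpha$.

The three averages depend only on $\nu+\rho$, $\nu$ and $\rho$, respectively, with a coefficient that has the sign of $p-4\alpha$. They are therefore largest on the edges $\nu+\rho=1$, $\nu=0$ and $\rho=0$. Each edge contains a point with $e_U=e_W$, where the bound is attained. These points are $\nu=(1+2\beta)/(1+2\alpha)$, $\rho=(2-2\beta p)/(p+2)$ and $\nu=\nu_*$, and they give the stated values. Direct comparison shows that the last two values exceed $(1+2\beta)/(1+2\alpha)$ when $p<4\alpha$. ∎

Table 1 applies this to the pool of [1, Corollary 1]. The exponent proved there is $1-\varepsilon$, for $p=\infty$.

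**Table 1.** Optimal exponents of $T$ for the pool of [1, Corollary 1], with $0<\varepsilon\le1/2$ and $\tau>0$.

| Order | Moments | Regret | Noise-free loss |
|---|---|---|---|
| $1/2$ | $p\ge2$ | $1-\varepsilon$ | $1-2\varepsilon$ |
| $1$ | $p=2$ | $1-\varepsilon$ | $1-2\varepsilon$ |
| $1$ | $p=3$ | $\min\big(\frac45(1-\varepsilon),\frac34-\frac\varepsilon2\big)$ | $\min\big(1-2\varepsilon,\frac34-\frac\varepsilon2\big)$ |
| $1$ | $p=4$ | $\frac23(1-\varepsilon)$ | $\min\big(1-2\varepsilon,\frac23(1-\varepsilon)\big)$ |
| $1$ | $p=\infty$ | $\frac23(1-\varepsilon)$ | $\frac12-\varepsilon$ |

### 4.2 Artificial Datasets

We now show that CKAARCh cannot be replaced by KAARCh in Theorem 1.

**Proposition 1.** *Take the linear kernel on the unit ball of $\ell_2$, and let $p=\infty$, $Y=1$ and $8\le B\le\sqrt T$. Then $R_\infty^0\asymp B^2$. However, for all $a_1,\dots,a_T>0$ there is an admissible noise-free dataset, generated by an expert in $\mathcal U(B)$, on which KAARCh loses at least $T^{1/3}B^{4/3}/256$.*

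*Proof.* The first claim is Theorem 1. For the second, let $t_0=\lceil T/4\rceil$ and $v=v_{2t_0}$, and let $\mathbf e_0,\mathbf e_1,\dots$ be orthonormal. We use two datasets, in which every unspecified example is $(0,0)$. During the first $t_0$ trials the expert can reach any vector of norm at most $B/4$, and it then stays there.

In the first dataset, $x_t=(\mathbf e_0+\mathbf e_t)/\sqrt2$ and $y_t=1$ for $t>2t_0$. The expert is at $\sqrt2\,\mathbf e_0$. In the Gaussian model of Sect. 2.2, each new coordinate $\mathbf e_t$ acts as independent noise. Thus $s_t\ge v/2$, and $m_{t+1}$ is a convex combination of $m_t$ and $1$, so $m_t\in[0,1]$. KAARCh's error is at least $h_t\ge\min(v,1)/3$ on at least $T/4$ trials. Its loss is at least $T\min(v,1)^2/36$.

In the second dataset, let $n=\lfloor B^2/16\rfloor\ge B^2/32$ and $r=\lceil1/(2v)\rceil$. During the trials $t_0<t\le2t_0$, present each of $\mathbf e_1,\dots,\mathbf e_n$ exactly $r$ times with outcome 1, stopping if time runs out. The expert is at $\mathbf e_1+\dots+\mathbf e_n$. Each presentation raises the conditional mean of its coordinate by $h_t(1-m_t)\le v$. Every prediction is therefore at most $(r-1)v<1/2$, and the loss is at least $\frac14\min(T/4,\,B^2/(64v))$.

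Use the first dataset if $v\ge(B^2/T)^{1/3}$ and the second otherwise. ∎

For $B=T^{1/2-\varepsilon}$ with $0<\varepsilon<1/2$, KAARCh thus has worst-case noise-free loss $\Omega(T^{1-4\varepsilon/3})$, whereas CKAARCh has $O(T^{1-2\varepsilon})$.

### 4.3 GARCH Outcomes

GARCH is the model that motivates the weighting in [1]. Let $y_t=\sigma_t\zeta_t$ be a stationary process with $\sigma_t^2=c_0+c_1y_{t-1}^2+c_2\sigma_{t-1}^2$, where the coefficients are positive and the $\zeta_t$ are independent standard normal variables. Its tail index $\kappa>0$ solves $\mathbb E(c_1\zeta_1^2+c_2)^{\kappa/2}=1$.

We use two consequences of the tail and extremal index theorems of Mikosch and Stărică [20]. First, $\Pr(|y_t|>H)=O(H^{-\kappa})$. Second, for some $\theta>0$ and all large $M$,
$$\Pr\Big(\max_{t\le M}\sigma_t>M^{1/\kappa}\Big)\ge\theta .$$

**Proposition 2.** *Let $k$ have order 1 and $\tau>0$, let $2<\kappa<4$, and let the pool be $\mathcal U(T\delta)$. Allow $x_t$ to be any function of $\sigma_1,y_1,\dots,y_{t-1}$. For all small $\delta>0$ and all $T\ge T_0(\delta)$, the minimax expected regret is $\asymp T\delta^{(\kappa-2)/(\kappa-1)}$, with constants depending only on the kernel and the process. For independent outcomes with the same marginal distribution, it is $O(T\delta^{2/3})$.*

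*Proof.* Letting $n\to\infty$ in (9) gives $\sum_th_t^2=O(1/a)$. Put $H=\delta^{-1/(\kappa-1)}$. In (2), use $h_t\le1$ where $|y_t|>H$ and Cauchy–Schwarz elsewhere. The expected regret is
$$O\Big(aT^2\delta^2+TH^{2-\kappa}+\sqrt{TH^{4-\kappa}/a}\Big).$$
For $a=H^\kappa/T$ this is $O(TH^{2-\kappa})$, as required.

For the lower bound, choose $g\in F$ and $z\in X$ with $g(x_0)=0$, $g(z)=1$ and $\|g\|\le2/\tau$. Divide time into blocks of $3M$ trials, where $M=\lceil H^\kappa\rceil$. In the middle third of each block, present $z$ on the first trial with $\sigma_t>H$, if there is one. Present $x_0$ on all other trials.

Put $\lambda=\tau H/2$. In a block where $z$ appears, the expert moves from $0$ to $\pm\lambda g$ during the first third, matching the sign of the outcome at $z$, and returns during the last third. Its steps have length at most $H/M\le\delta$.

The outcomes have conditional mean zero, so no strategy has smaller expected loss than the one that always predicts 0. Compared with that strategy, the expert gains in expectation at least
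$$\theta\big(2\lambda H\sqrt{2/\pi}-\lambda^2\big)\ge\theta\tau H^2/2$$
per block. This is $\Omega(TH^{2-\kappa})$ in total once $T\ge3M$.

For independent outcomes, $h_t$ is independent of $y_t$. Hence $\mathbb E\sum_th_ty_t^2=O(\sqrt{T/a})$, and we take $a=\delta^{-4/3}/T$. ∎

## 5 Discussion

The exponent $1-\varepsilon$ of [1] is optimal for kernels of order $1/2$, and it needs only two moments. Kernels of higher order allow a smaller exponent but need more moments to reach it, up to a maximum of four.

The lower bounds explain this. The rule can drift in directions that the signals do not show, and the largest outcomes can arrive just as these directions reappear. In the last case of Corollary 1 this effect dominates, and noise-free data are as hard as arbitrary data up to a logarithm. Proposition 2 shows that predictable volatility is enough for such timing.

Our bounds concern worst-case signals, so they do not describe the average loss on the particular random datasets of [1]. The parameter $a$ is tuned using $T$, $B$, $Y$ and $p$. For $2\le p<4$, a logarithmic gap remains in Theorem 3.
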